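# Width-Induced Phases and Tower-Length Plateaus of ReLU Networks on a Fixed Linearly Separable Dataset

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Ma showed that Gradient Flow on a two-layer ReLU network, trained on two distinct data points, passes through four phases. The number of phases and the bounds on their lengths do not depend on the width $m$. We show that this fails for general linearly separable data, even when the sample size, dimension and margin are absolute constants. In their model, we construct one dataset of nine points in $\mathbb R^8$ on which the accuracy stays at $8/9$ for a time equal to a tower of exponentials of height $\Theta(m)$. The accuracy then jumps to $1$ and the loss tends to zero. During the plateau, $\Omega(m)$ neurons change their activation patterns one at a time, at times $t_j$ with $t_{j+1}\ge e^{t_j}$. The result holds with high probability at every sufficiently large width and for every solution of the flow.

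## 1 Introduction

The training of a ReLU network has been followed from initialization to convergence for only a few families of data. Wang and Ma [1] did so for data consisting of two unit vectors at a small angle $\Delta$, with opposite labels and class ratio $p$. Their neurons condense into two groups, and each group changes its activation pattern simultaneously or almost so. The accuracy plateau lasts $\Theta(p/(\kappa_2^2\Delta^2))$, where $\kappa_2$ is the scale of the output layer. The patterns freeze after a time polynomial in $p$, $1/\Delta$ and $1/\kappa_2$. These estimates are uniform in the width.

It is natural to ask how much of this survives on other linearly separable data. Constants may deteriorate with the sample size or the margin, and training may fail altogether. One might still expect that, on a fixed dataset that wide networks do fit, extra neurons only refine the same few groups and cost little extra time.

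**In this work**, we show that this expectation is false. On a fixed dataset, the time needed to fit is finite but exceeds every fixed iterate of the exponential function of the width. We prove upper and lower bounds that match up to a constant factor in the height of the tower. The cause is that a condensed group breaks up one neuron at a time, and each neuron that leaves delays the next by a further exponential.

## 2 Other Related Works

Complete descriptions of training are known for orthogonally separable data [2, 3] and orthogonal data [4]. For Leaky ReLU networks on linearly separable data, Brutzkus et al. [5] bound the number of nonzero SGD updates under the hinge loss independently of the width. They also show that ReLU networks have bad local minima on such data. Our trajectories do reach zero loss, so the obstruction here is of a different kind.

Xu and Du [6] proved that overparameterization can slow training. When learning a single neuron, a second student neuron changes an exponential rate into $t^{-3}$. Glasgow and Bruna [7] give conditions under which finite networks track their mean-field limit uniformly in time. Wang and Yang [8] construct an example with smooth features in which tracking to accuracy $\epsilon$ needs width exponential in a power of $1/\epsilon$, and the finite network fits earlier than its limit.

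One ingredient of our construction is due to Soudry et al. [9]. In linear classification, a support vector with zero dual variable produces a drift of order $\log\log t$, and nested degeneracies produce further iterated logarithms. That hierarchy has depth bounded in terms of the dataset. Our contribution is a mechanism that reuses a single degeneracy once per neuron. We know of no earlier non-elementary lower bound in the width on fixed data.

## 3 Preliminaries

**Basic Notations.** Let $\sigma(z)=\max\{z,0\}$, let $e_j$ be the standard basis, and write $u^{(j)}=\langle u,e_j\rangle$. Put $\operatorname{tow}(0)=1$, $\operatorname{tow}(j+1)=e^{\operatorname{tow}(j)}$ and $\operatorname{tow}(x)=\operatorname{tow}(\lfloor x\rfloor)$. A prime denotes $d/dt$.

### 3.1 Two-layer ReLU Networks and Gradient Flow

We use the model of [1]. For even $m$,
$$f(x;\theta)=\sum_{k=1}^m \frac{\mathrm s_k\kappa_2}{\sqrt m}\,\sigma(\langle b_k,x\rangle),\qquad \mathcal L(\theta)=\frac1n\sum_{i=1}^n e^{-y_if(x_i;\theta)}.$$
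Half of the neurons are *positive* ($\mathrm s_k=1$) and half are *negative* ($\mathrm s_k=-1$). Only $\theta=(b_k)$ is trained, by Gradient Flow (GF) $\theta'\in-\partial^\circ\mathcal L(\theta)$, where $\partial^\circ$ is the Clarke subdifferential. The $b_k(0)$ are independent and uniform on the sphere of radius $\kappa_1/\sqrt m$, and $0<\kappa_1<\kappa_2\le1$. The accuracy $\mathrm{Acc}(t)$ is the fraction of samples with $y_if(x_i;\theta(t))>0$.

### 3.2 A Linearly Separable Dataset with Nine Points

Let $h,\lambda>0$ be small absolute constants, let $0<\varepsilon\le h^{20}$, and put $g=2e_2-e_3$. In $\mathbb R^8$ define
$$\begin{aligned}
&x_1=e_1,\qquad x_2=e_1+e_2,\qquad x_3=e_1+e_3,\qquad x_4=2e_1+e_4,\\
&x_5=h^2e_5-h^6e_7+\varepsilon g,\qquad x_6=h^2e_6+h^3e_5-h^3e_1,\qquad x_7=e_7,\\
&x_8=h^3\big(-h^2e_5+2h^3e_6-h^6e_4+\varepsilon g\big),\qquad x_9=e_8 .
\end{aligned}$$
The labels are $y_1=\dots=y_8=1$ and $y_9=-1$. The dataset is $\mathcal S_\varepsilon=\{(\lambda x_i,y_i)\}_{i=1}^9$.

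The vector $w=e_1+he_5+e_6+e_7-e_8$ satisfies $y_i\langle w,x_i\rangle\ge h^6$ for all $i$. Thus the inputs lie in the unit ball, and the margin is at least the absolute constant $\lambda h^6/3$.

### 3.3 Rescaled Dynamics

Put $u_k=\lambda\kappa_2\sqrt m\,b_k$ and $\kappa=\lambda\kappa_1\kappa_2$, and measure time in units of $9/(\lambda\kappa_2)^2$. Define
$$z_{ki}=\langle u_k,x_i\rangle,\qquad f_i=\frac1m\sum_k \mathrm s_k\sigma(z_{ki}),\qquad r_i=e^{-y_if_i},\qquad R_i(t)=\int_0^t r_i .$$
Then $f_i$ is the output on $\lambda x_i$, we have $\|u_k(0)\|=\kappa$, and almost everywhere
$$u_k'=\mathrm s_k\sum_i \chi_{ki}\,r_iy_ix_i. \tag{1}$$
Here $\chi_{ki}=1$ if $z_{ki}>0$, $\chi_{ki}=0$ if $z_{ki}<0$, and $\chi_{ki}\in[0,1]$ otherwise. Our results hold for every absolutely continuous solution of (1), so no uniqueness assumption is needed. We drop the index $k$ when discussing one neuron.

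## 4 Characterization of the Optimization Dynamics

**Theorem 4.1 (Main Theorem).** *There are absolute constants $h,\lambda,c_0>0$ with the following property. Fix $0<\kappa_1<\kappa_2\le1$, and fix $\varepsilon>0$ sufficiently small in terms of $\kappa_1\kappa_2$. For every sufficiently large even $m$, with probability $1-O(1/m)$, every GF solution on $\mathcal S_\varepsilon$ has times $T_{\rm I}=O(\kappa)$ and $T_{\rm plat}$ such that:*

**(S1)** *$\mathrm{Acc}(t)=8/9$ and $\mathcal L\ge1/9$ on $[T_{\rm I},T_{\rm plat}]$.*

**(S2)** *$\mathrm{Acc}(t)=1$ for all $t>T_{\rm plat}$, and $\mathcal L\to0$.*

**(S3)** *$\operatorname{tow}(c_0m)\le T_{\rm plat}\le\operatorname{tow}(m)$, in either unit of time.*

The dataset does not depend on $m$. The constant in the failure probability depends on $\kappa_1\kappa_2$. Theorems 4.2–4.4 below hold in the same setting and on the same event.

### 4.1 A Brief Overview

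This subsection is informal. Two quantities organize the dynamics:
$$H=R_1+R_2+R_3+2R_4\asymp\log t,\qquad Z=2R_2-R_3 .$$
Consider a neuron that is active on $x_1,\dots,x_4$ only. Its first coordinate grows like $H$, and its preactivation on $x_5$ is $z_5(0)+\varepsilon Z$. The point $x_2$ is a degenerate support vector, so $R_2$ grows at most like $\log\log t$.

Suppose that this neuron reaches $x_5$ when $\log t=\ell$. It is then pulled along $x_5$, activates $x_6$, and is carried off $x_1,\dots,x_4$. The journey takes an amount of order $\ell$ in logarithmic time, and it has two effects.

- **Stall.** The pull along $+e_2$ raises $f_2$, which nearly freezes $R_2$. This keeps other neurons from following.
- **Retreat.** The pull along $-e_3$ lowers $f_3$. In response, $R_3$ grows by an amount of order $\varepsilon\ell/m$, which moves the remaining neurons away from $x_5$.

The next departure must wait until $\log\log t$ has made up this retreat. It therefore occurs at a logarithmic time of at least $\exp(c\varepsilon\ell/m)$.

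The points $x_4$ and $x_7$ play supporting roles. The first keeps $x_8$ inactive until a constant fraction of the neurons has departed. The second prevents some neurons from departing at all.

### 4.2 Phase I. Sorting the Neurons

**Theorem 4.2 (Sorting).** *From $T_{\rm I}$ onwards, the negative neurons are inactive on $x_1,\dots,x_8$, and $x_9$ is classified correctly. At $T_{\rm I}$, each positive neuron is of one of three types:*

- *idle: $z_i<0$ for all $i\le8$ with $i\ne7$;*
- *resident: $z_1,\dots,z_4>0$, $z_5\le0$ and $z_6,z_8<0$;*
- *migrant: $z_5>0$ and $z_8<0$.*

Thus every neuron loses $x_8$, however wide the network is. We define
$$T_{\rm plat}=\inf\{t\ge T_{\rm I}:\ z_{k8}(t)>0\text{ for some positive neuron }k\}.$$
The proof is in Appendix B.

### 4.3 Phase II. Departures on the Plateau

**Theorem 4.3 (Plateau).** **(S1)** *$\mathrm{Acc}=8/9$ and $f_8=0$ on $[T_{\rm I},T_{\rm plat}]$.*

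**(S2)** *$T_{\rm plat}\le\operatorname{tow}(m/2+C_\varepsilon)$, where $C_\varepsilon$ does not depend on $m$.*

**(S3)** *There are $M\ge c_0m+1$ times $1\le t_1<\dots<t_M<T_{\rm plat}$ with $t_{j+1}\ge e^{t_j}$. At each $t_j$ a different resident becomes active on $x_5$. It is inactive on $x_1,\dots,x_4$ at all times in $[t_j^3,T_{\rm plat})$.*

**Separation of condensed neurons.** The neurons in (S3) stay within distance $2\kappa$ of each other until they depart, while their norms grow like $\log t$. Their directions are therefore extremely close, yet they depart at times separated by exponentials. The proof is in Appendix C.

### 4.4 Phase III. Escape and a Change of Prediction

**Theorem 4.4 (Escape).** **(S1)** *$\mathrm{Acc}(t)=1$ for $t>T_{\rm plat}$, and $\mathcal L\to0$.*

**(S2)** *Let $f_*(t)$ be the output on the test input $\lambda(x_8+x_9/2)$. Then $f_*(t)=-\frac12\log(1+t)+O(1)$ on $[T_{\rm I},T_{\rm plat}]$, with an absolute implied constant. In contrast, $\liminf_{t\to\infty}f_*(t)/\log t\ge\frac12$.*

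The network thus becomes increasingly confident in one label for this input during the plateau, and eventually adopts the opposite label. The proof is in Appendix D.

## 5 Discussion and Comparison

**Comparison with [1].** Three conclusions of that paper do not extend to linearly separable data in general.

| | Two points [1] | The dataset $\mathcal S_\varepsilon$ |
|---|---|---|
| Phases | four | $\Omega(m)$ separated transitions |
| Length of the plateau | $\Theta(p/(\kappa_2^2\Delta^2))$ | $\operatorname{tow}(\Theta(m))$ |
| Last change of pattern | bounded uniformly in $m$ | at least $\operatorname{tow}(c_0m)$ |

In particular, no bound on the fitting time can be an elementary function of the width, sample size, dimension and inverse margin, even if it is only required to hold when training succeeds.

**Order of limits.** With the limits in $m$ taken in probability, Theorem 4.1 gives
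$$\lim_{m\to\infty}\lim_{t\to\infty}\mathrm{Acc}=1,\qquad \lim_{t\to\infty}\lim_{m\to\infty}\mathrm{Acc}=\tfrac89 .$$

**The error on the plateau.** The unfitted point has output exactly $0$. Any plateau of this length must have that form, as a perceptron-type argument in the spirit of [5] shows.

**Proposition 5.1.** *Take any $n$ samples in the unit ball with margin $\gamma$. In the original unit of time, the total time during which some $y_if(x_i;\theta)$ is negative is at most $e\,n^2m/(\kappa_2\gamma)^2$.*

*Proof.* At such a time some neuron $k$ is active on a sample whose loss exceeds $1$. Pairing $\mathrm s_kb_k'$ with the unit separator gives $\|b_k'\|\ge\kappa_2\gamma/(n\sqrt m)$. Now use $\mathcal L'=-\sum_k\|b_k'\|^2$ and $\mathcal L(0)\le e$. ∎

## 6 Conclusion and Future Work

On one small separable dataset, widening a ReLU network creates linearly many transitions and a plateau of tower length. The example uses inputs of unequal norms and exact identities such as $\langle x_2,x_1\rangle=\|x_1\|^2$. It also uses the frozen output layer and exponential loss of [1], and its constants are far from practical. We make no claim about generic data, unit-norm data or training both layers. It remains open whether any fixed dataset with rational entries has a finite fitting time that, with high probability, grows faster than $\operatorname{tow}(O(m))$.

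## Appendix A. Proof Preparation

**Selection of parameters.** We choose the parameters in the following order.

1. The absolute constant $\alpha\le1/10$ comes from Lemma A.1, and $B=8/\alpha$.
2. We take $h\le1/(100B)$ sufficiently small.
3. We take $\lambda\le1/100$ small in terms of $h$. Since $\kappa\le\lambda$, this makes $\kappa$ small.
4. We take $\varepsilon$ small in terms of $h$ and $\kappa$, and finally $m$ large.

The positive constants $c,C$ may depend on $h$ and $\kappa$, but never on $\varepsilon$, $m$ or $t$. The notation $O(\kappa)$ hides dependence on $h$ only. Differential relations hold almost everywhere.

**Decoupling.** The eighth coordinate and $x_9$ form a closed subsystem, treated in Lemma A.4. Elsewhere $u_k$ and $w$ denote the first seven coordinates. Since $z'=0$ almost everywhere on $\{z=0\}$, we have $\sigma(z)'=\chi z'$. Hence $Q=r_1+\dots+r_8$ satisfies
$$Q'=-\frac1m\sum_k\|u_k'\|^2. \tag{2}$$
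As $\|x_i\|\le3$, it follows that $Q\le9$ and $\|u_k'\|\le27$. With $\tau=1/200$, we get
$$\tfrac12\le r_i\le2\quad\text{on }[0,\tau]. \tag{3}$$

**Inner products.** A positive neuron obeys $z_i'=\sum_j\Gamma_{ij}\chi_jr_j$, where $\Gamma_{ij}=\langle x_i,x_j\rangle$. For $i,j\le4$ we have $\Gamma_{ij}\ge1$, and
$$H'\le\sum_{j\le4}\Gamma_{ij}r_j\le3H'\qquad(i\le4).$$
Up to symmetry, the other nonzero entries with $i,j\le8$ are
$$\begin{gathered}
\Gamma_{25}=2\varepsilon,\quad\Gamma_{35}=-\varepsilon,\quad\Gamma_{16}=\Gamma_{26}=\Gamma_{36}=-h^3,\quad\Gamma_{46}=-2h^3,\\
\Gamma_{28}=2h^3\varepsilon,\quad\Gamma_{38}=-h^3\varepsilon,\quad\Gamma_{48}=-h^9,\quad\Gamma_{56}=h^5,\quad\Gamma_{57}=-h^6,\quad\Gamma_{68}=h^8,\\
\Gamma_{55},\Gamma_{66}\in[h^4,2h^4],\quad\Gamma_{77}=1,\quad\Gamma_{58}\in[-h^7,-h^7/2],\quad\Gamma_{88}\in[h^{10},2h^{10}].
\end{gathered}$$

**Three classes.** We single out three classes of positive neurons by their preactivations at time $0$:

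- *anchors*: $z_1,\dots,z_4,z_7>0$ and $z_5,z_6<0$;
- *keepers*: $z_5,z_6>0$ and $z_1,\dots,z_4<0$;
- *walkers*: $z_1,\dots,z_4>0$, $z_6,z_7,z_8<0$ and $z_5<-h^3\kappa/4$.

For each positive neuron, put $d_k=-z_{k5}(0)$.

**Lemma A.1 (Initialization).** *There are an absolute constant $\alpha>0$ and a constant $\alpha_1=\alpha_1(h)>0$ such that the following hold with probability at least $1-C/m$.*

**(S1)** *No $z_{ki}(0)$ vanishes. There are at least $\alpha m$ anchors, $\alpha m$ keepers, $\alpha_1m$ walkers, and $\alpha m$ negative neurons with $z_9(0)>0$.*

**(S2)** *Every interval $J$ contains at most $Cm|J|+m^{2/3}$ of the $d_k$.*

**(S3)** *The $d_k$ differ pairwise by at least $m^{-3}$.*

*Proof.* As $h\to0$, the directions of $x_5$ and $x_6$ tend to $e_5$ and $e_6$. So spherical caps of absolute radius around the directions of $e_1-e_5-e_6+e_7$ and $-e_1+e_5+e_6$ consist of anchors and keepers, respectively. A cap of radius depending only on $h$ around the direction of $e_1-he_5-e_6-e_7$ consists of walkers. Hoeffding's inequality gives (S1).

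The $d_k$ are independent with a common density bounded by $C$. By the Dvoretzky–Kiefer–Wolfowitz inequality [10], their empirical distribution function is uniformly within $m^{-1/3}$ of the true one, except with probability $2e^{-m^{1/3}}$. This gives (S2). A union bound over pairs gives (S3). ∎

**Lemma A.2 (Negative neurons).** *From time $t_-=9\kappa/h^6$ onwards, every negative neuron is constant, has norm at most $\kappa$, and has $z_i\le0$ for all $i\le8$.*

*Proof.* Suppose that $\langle v,x_i\rangle\le0$ for all $i\le8$. By (1), $\|u-v\|$ is nonincreasing. Taking $v=0$ gives $\|u\|\le\kappa$.

While some $z_i>0$ and $t\le\tau$, (3) gives $\langle w,u\rangle'\le-h^6/2$. Since $|\langle w,u\rangle|\le2\kappa$, all $z_i$ are nonpositive at some time before $t_-$. Take $v$ to be the position at that time. ∎

**Lemma A.3 (No sliding).** *Almost surely, every solution satisfies $z_{ki}(t)\ne0$ for almost every $t$, all positive neurons $k$ and all $i\le8$.*

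*Proof.* Let $U$ and $V$ collect the positive and negative neurons. Consider two solutions with $V(0)=\tilde V(0)$ and all initial norms at most $\kappa$. Let $X$ and $Y$ be the maxima of $\|u_k-\tilde u_k\|$ over positive and negative neurons, respectively. In this proof $C$ is absolute.

The quantity $D=\max_i|r_i-\tilde r_i|$ is at most $C(X+Y)$. After $t_-$ it is at most $CX$, by Lemma A.2. Since $(\chi_i-\tilde\chi_i)(z_i-\tilde z_i)\ge0$, equation (1) gives
$$\|u_k-\tilde u_k\|'\ge-CD\quad(\mathrm s_k=1),\qquad \|u_k-\tilde u_k\|'\le CD\quad(\mathrm s_k=-1).$$
For $t\le t_-$, this yields
$$\sup_{[0,t]}(X+Y)\le X(t)+Ct_-\sup_{[0,t]}(X+Y).$$
As $Ct_-\le1/2$, we obtain $X(0)\le2X(t)$. For $t>t_-$, Grönwall's inequality gives $X(t_-)\le e^{Ct}X(t)$.

So, for fixed $V(0)$ and $t$, the point $U(0)$ is a Lipschitz function of $U(t)$ across all solutions. A Lipschitz map between spaces of equal dimension sends null sets to null sets. Moreover, $U(0)$ has a density, because it consists of seven of the eight coordinates of independent uniform points on a sphere. Hence, for each $t$, the probability that some solution has some $z_{ki}(t)=0$ is zero.

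The set of pairs (initialization, $t$) for which this happens is closed. Indeed, solutions are uniformly Lipschitz, and limits of solutions of an upper semicontinuous inclusion with compact convex values are solutions [11, §7]. Fubini's theorem finishes the proof. ∎

From now on we work on the events of Lemmas A.1 and A.3. In particular, $\chi_i=\mathbb I\{z_i>0\}$ almost everywhere for positive neurons and $i\le8$.

**Lemma A.4 (The ninth point).** *For $t\ge2\kappa$, every positive neuron has $-\kappa\le u^{(8)}\le0$. Also $f_9<0$ and $-f_9=\log(1+t)+O(1)$, with an absolute implied constant.*

*Proof.* We have $(u_k^{(8)})'=-\mathrm s_k\chi_{k9}r_9$, and $r_9\in[1/2,2]$ on $[0,\tau]$. This gives the first claim. After time $2\kappa$ only negative neurons contribute to $f_9$, and at least $\alpha m$ of them stay active. Hence $f_9<0$ and $\alpha\le(e^{-f_9})'\le1$. ∎

## Appendix B. Proofs of Optimization Dynamics in Phase I

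*Proof of Theorem 4.2.* By (3) and the list of inner products, a positive neuron obeys the following rules on $[0,\tau]$. Here $c$ depends only on $h$.

**(a)** If $z_5>0$, then $z_5'\ge c$ and $z_8'\le-c$. The dominant entries are $\Gamma_{55}$ and $\Gamma_{58}$.

**(b)** If $\max_{i\le4}z_i>0$, then $z_j'\ge c$ for all $j\le4$.

**(c)** If $z_4>0$, then $z_6'\le-c$. If also $z_6<0$, then $z_8'\le-c$. The dominant entries are $\Gamma_{46}$ and $\Gamma_{48}$.

**(d)** If $z_1,\dots,z_5<0$ and $\max\{z_6,z_8\}>0$, then $z_6',z_8'\ge c$, since $\Gamma_{66},\Gamma_{68},\Gamma_{88}>0$. If also $z_6>0$, then $z_5'\ge c$, with dominant entry $\Gamma_{56}$.

At a time $O(\kappa)$, all preactivations are $O(\kappa)$. So each sign change forced by these rules takes a further time $O(\kappa)$.

A neuron that is idle at time $0$ remains idle forever, because only $x_7$ can act on it and $\Gamma_{i7}\le0$ for $i\ne7$. By (d), every other neuron has $\max_{i\le5}z_i>0$ at some time $O(\kappa)$. There are two cases.

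- If $z_5>0$ at that time, then (a) makes the neuron a migrant.
- Otherwise, (b) and (c) give successively $z_1,\dots,z_4>0$, then $z_6<0$, then $z_8<0$. These signs persist up to $\tau$, so the neuron is a resident or a migrant.

Choose $T_{\rm I}=O(\kappa)$ larger than all these times, than $t_-$, and than $2\kappa$. We may assume $T_{\rm I}\le\tau/2$. Lemmas A.2 and A.4 give the remaining claims. ∎

Write $t_0=T_{\rm I}$ and $T=T_{\rm plat}$. The proof shows that $T>\tau$.

The three classes keep their defining sign patterns on $[0,\tau]$. Beyond rules (a)–(c), this follows from three observations.

- An anchor has $z_7'>0$ and $z_5'\le4\varepsilon-h^6/2<0$.
- A keeper has $z_6'>0$, and $z_i'\le-h^3/2+8\varepsilon<0$ for $i\le4$.
- A walker has $z_7$ constant and $z_5=\varepsilon Z-d_k<0$, since $|Z|\le1$ and $\varepsilon$ is small.

## Appendix C. Proofs of Optimization Dynamics in Phase II

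Throughout this appendix $t_0\le t<T$. Negative neurons contribute nothing to $f_1,\dots,f_8$, so $f_i\ge0$ for $i\le8$. Also $r_8=1$, and $x_8$ exerts no pull. Put
$$S=r_1+\dots+r_7,\qquad\omega(t)=\frac1{1+h^4t}.$$

### C.1 Prior Estimates

**Lemma C.1 (Residuals).** *Anchors and keepers retain their defining signs, and*
$$S\le B\omega,\qquad r_5,r_6\ge\frac\omega4,\qquad H'\ge\frac1{6(1+t)},\qquad r_7\ge\frac1{2(1+t)}.$$
*Moreover, a positive neuron with $z_5>0$ has $z_5'>0$ and $z_8'<0$.*

*Proof.* We work up to the first time $T_1\le T$ at which an anchor or keeper loses a defining sign, and then show that $T_1=T$.

*Step I. Upper bound.* An anchor has $(u^{(1)})'=H'$ and $(u^{(7)})'=r_7$. A keeper has $(u^{(5)})'\ge h^2r_5$ and $(u^{(6)})'=h^2r_6$. By (2) and Cauchy–Schwarz, $S'\le-\alpha h^4S^2/4$. Since $S(t_0)\le7$, we obtain $S\le B\omega$.

*Step II. Lower bounds.* For $i=5,6$, keeping only the positive entries of $\Gamma$ gives
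$$f_i'\le2h^4r_i+h^5S\le2h^4r_i+h^4\omega/2 .$$
Thus $y=1/r_i$ satisfies $y'\le2h^4+h^4\omega y/2$ and $y(t_0)\le2$. Comparison with the solution $4/\omega$ gives $r_i\ge\omega/4$.

For $i\le4$ we have $f_i'\le3H'+2\varepsilon B\omega$. So $y=1/H'$ satisfies $y'\le3+y/(2(1+t))$, and $y\le6(1+t)$. Finally, $f_7'\le r_7$ gives $(1/r_7)'\le1$.

*Step III. Signs.* If $z_5>0$, then
$$z_5'\ge(h^4/4-h^6B)\omega>0,\qquad z_8'\le(-h^7/8+h^8B)\omega<0 .$$
For a keeper, $z_6'>0$, and $z_i'\le(-h^3/4+2\varepsilon B)\omega<0$ for $i\le4$. For an anchor, $z_1,\dots,z_4,z_7$ increase, $z_6$ decreases, and
$$z_5'\le2\varepsilon B\omega-\frac{h^6}{2(1+t)}<0 .$$
No defining sign can be lost, so $T_1=T$. ∎

Anchors and keepers give $f_1,\dots,f_7>0$ on $[t_0,T]$. Together with Lemma A.4, this proves Theorem 4.3 (S1).

**Departures.** A resident *departs* at the infimum of the times at which its $z_5$ is positive. By Lemma C.1, $z_5$ stays positive afterwards.

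Until it departs, a resident is pulled only by $x_1,\dots,x_4$ and possibly $x_7$. Indeed, its $z_1,\dots,z_4$ increase and its $z_6$ decreases. During this period
$$u^{(2)}=R_2+O(\kappa),\qquad u^{(3)}=R_3+O(\kappa), \tag{4}$$
$$h^{-3}z_8=\varepsilon Z-h^6\big(R_4-R_4(t_0)\big)+O(\kappa). \tag{5}$$
A walker satisfies $u=u(0)+\sum_{i\le4}R_ix_i$ and $z_5=\varepsilon Z-d_k$ exactly, until it departs.

**Logarithmic time.** Let $s=\log t$ and $s_0=100/h$. We also regard $R_i$, $H$ and $Z$ as functions of $s$.

**Lemma C.2 (Growth).** *For $s_0\le s<\log T$:*

**(S1)** *$\frac{dR_5}{ds},\frac{dR_6}{ds}\in[h^{-4}/8,\,Bh^{-4}]$, $\ \frac{dH}{ds}\ge\frac1{12}$, and $s/6\le H\le Bs$.*

**(S2)** *$r_2,r_4\le e\,r_1$, $\ R_4\le C$, and $e^{\alpha R_2}\le Cs$.*

*Proof.* Apart from $H\le Bs$, part (S1) follows directly from Lemma C.1. Anchors have $z_i\ge H-1$ for $i\le4$. Hence $H'\le5e^{-\alpha(H-1)}$, which gives $e^{\alpha H}\le2+t$ and $H\le Bs$.

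For (S2), note that $z_2=z_1+u^{(2)}$. Every positive neuron has $u^{(2)}$ nondecreasing, so $\sigma(z_2)-\sigma(z_1)\ge-\kappa$. For an anchor this difference is at least $R_2-\kappa$. Therefore
$$f_2-f_1\ge\alpha R_2-\kappa. \tag{6}$$
This gives $r_2\le e\,r_1$ and $(e^{\alpha R_2})'\le H'$, and hence $e^{\alpha R_2}\le Cs$.

Next, $z_4=2z_1+u^{(4)}$. We have $u^{(4)}\ge-1$, since only $x_8$ can lower this coordinate and it acts only before $t_0$. So $f_4\ge2f_1-1$, and $r_4\le e\,r_1^2$. This is at most $e\,r_1$, and it is integrable in $t$ by Lemma C.1. ∎

### C.2 The Effect of One Departure

**Lemma C.3 (Duration).** *Let $\ell\ge s_0$, and consider only times $s<\log T$.*

**(S1)** *A positive neuron with $z_5>0$ for all $s>\ell$ has $z_1,\dots,z_4<0$ for all $s\ge3\ell$.*

**(S2)** *Suppose that a walker departs at $s=\ell$. For $\ell<s\le(1+h^3)\ell$, it is active on exactly $x_1,\dots,x_5$, and*
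$$u=u(0)+\sum_{i\le4}R_ix_i+Px_5\quad\text{with }P\ge s-\ell .$$

*Proof.* (S1) Write $u=u(0)+\sum_jP_jx_j$, where $0\le P_j\le R_j$ and $P_8\le2t_0$. For $s\ge2\ell$,
$$z_6\ge-1-h^3H+h^5P_5\ge-1-h^3Bs+hs/16>0 .$$
So for $s\ge3\ell$ we have $P_6\ge h^{-4}s/24$. Lemma C.1 gives $2\varepsilon R_5\le s$. Hence, for $i\le4$,
$$z_i\le1+3H+2\varepsilon R_5-h^3P_6\le1+(3B+1)s-\frac{s}{24h}<0 .$$

(S2) While the stated pattern holds, $P=R_5(s)-R_5(\ell)$ lies between $s-\ell$ and $Bh^{-4}(s-\ell)$. In the stated range of $s$,
$$z_6\le-h^3s/6+Bh(s-\ell)<0,\qquad z_i\ge s/6-\varepsilon P>0\quad(i\le4).$$
Also $z_7$ decreases, and $z_8\le0$ before $T$. So the pattern persists. ∎

Let $\ell_k$ be the logarithmic departure time of walker $k$. Define
$$\Phi(s)=\frac1m\sum_k(s-\ell_k),$$
where the sum is over walkers with $s_0\le\ell_k\le s\le(1+h^3)\ell_k$.

**Lemma C.4 (Stall and retreat).** *For $s_0\le s<\log T$:*

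**(S1)** *$\frac{dR_2}{ds}\le C\exp(-\alpha R_2-\varepsilon\Phi)$.*

**(S2)** *$\frac{dR_3}{ds}\ge c$ whenever $\varepsilon\Phi\ge R_3+1$.*

*Proof.* By Lemma C.3 (S2), a walker counted in $\Phi$ has
$$\sigma(z_2)-\sigma(z_1)=u^{(2)}\ge\varepsilon(s-\ell_k)-\kappa .$$
So (6) improves to $f_2-f_1\ge\alpha R_2+\varepsilon\Phi-\kappa$. Since $t\,r_1\le C$, part (S1) follows.

Every positive neuron has $u^{(3)}\le R_3+\kappa$, and therefore $\sigma(z_3)-\sigma(z_1)\le R_3+\kappa$. For a walker counted in $\Phi$, this difference equals $u^{(3)}$ and is at most $R_3+\kappa-\varepsilon(s-\ell_k)$. Thus
$$f_3-f_1\le R_3+\kappa-\varepsilon\Phi .$$
Under the hypothesis of (S2) we get $r_3\ge r_1$. Lemma C.2 then gives $r_3\ge H'/11$, and (S2) follows. ∎

### C.3 Upper Bound on the Plateau

*Proof of Theorem 4.3 (S2).* Apply (5) to an anchor. Since $z_8\le0$ and $R_4\le C$, we have $Z\le C/\varepsilon$ on $[t_0,T)$.

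Suppose that $s_0\le s_1<s_2\le\log T$ and that no resident departs in $(s_1,s_2)$. Consider $3s_1\le s<s_2$. By Lemma C.3 (S1), the neurons active on any of $x_1,\dots,x_4$ are exactly the residents that have not departed. They form a fixed fraction $\beta\in[\alpha,1/2]$ of all neurons. By (4),
$$f_j-f_1=\beta\big(R_j+O(\kappa)\big)\qquad(j=2,3).$$
This has two consequences.

First, $r_3<r_2$ whenever $R_3-R_2>1$. Hence $R_3-R_2\le\max\{1,R_3(3s_1)\}\le3Bs_1$, and
$$R_2=Z+(R_3-R_2)\le C/\varepsilon+3Bs_1 .$$

Second, $r_2,r_3,r_4\le e\,r_1$, so $r_1\ge H'/12$. Hence $dR_2/ds\ge c\,e^{-R_2}$.

Integrating gives $s_2\le3s_1+C\exp(C/\varepsilon+3Bs_1)$. Once $s_1$ is at least a constant $s_\varepsilon$, this is strictly less than $F(s_1):=e^{4Bs_1}$.

There are at most $m/2$ departures. So $\log T$ is less than the $(m/2+1)$-fold iterate of $F$ at $s_\varepsilon$. Since $8BF(s)\le e^{8Bs}$ for large $s$, we conclude that $T\le\operatorname{tow}(m/2+C_\varepsilon)$. ∎

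### C.4 Lower Bound on the Plateau

**Lemma C.5 (All walkers depart).** *Every walker departs before $T$, and they do so in increasing order of $d_k$. Moreover,*
$$\varepsilon Z(\ell_k)=d_k,\qquad R_2(\ell_k)\ge\varepsilon^{-1/2},\qquad\ell_k\ge c\,e^{\alpha R_2(\ell_k)}. \tag{7}$$

*Proof.* We know that $T$ is finite, so some positive neuron has $z_8(T)=0$. This neuron is not idle. By Lemma C.1, it cannot have $z_5>0$ at any time in $[t_0,T)$. So it is a resident that has not departed, and (5) holds up to $T$.

By (3), $R_4(T)-R_4(t_0)\ge\tau/4$. Therefore, at time $T$,
$$\varepsilon Z\ge h^6\tau/4-O(\kappa)>\kappa\ge d_k .$$
Until it departs, a walker has $z_5=\varepsilon Z-d_k\le0$. This proves that all walkers depart, gives their order, and gives the first relation in (7).

Next, $R_2(\ell_k)\ge d_k/(2\varepsilon)\ge h^3\kappa/(8\varepsilon)\ge\varepsilon^{-1/2}$. Since $R_2\le2t$, this forces $\ell_k\ge s_0$. Lemma C.2 (S2) gives the last relation. ∎

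*Proof of Theorem 4.3 (S3).* Let $\mu=1+h^3/4$, so that $\mu^3\le1+h^3$. Divide logarithmic time into windows $W_j=[\mu^j,\mu^{j+1})$. Call $W_j$ *heavy* if at least $m\mu^{-j/2}$ walkers depart in it.

By (7), all departures of walkers occur after $s=c\exp(\alpha\varepsilon^{-1/2})$. Summing a geometric series shows that, for small $\varepsilon$, the windows that are not heavy contain at most $\alpha_1m/4$ of them.

Number the heavy windows $i=1,\dots,N$ in increasing order. Let $L_i$ be the first departure time of a walker in the $i$-th window, and put $A_i=R_2(L_i)$. By (7),
$$A_i\ge\varepsilon^{-1/2},\qquad L_i\ge c\,e^{\alpha A_i}. \tag{8}$$

*Step I. Heavy windows are far apart.* Suppose that $i+3\le N$ and that the $i$-th heavy window is $W_j$. Then $\mu^{j+3}\le L_{i+3}<\log T$.

For $s\in[\mu^{j+2},\mu^{j+3}]$, every walker that departed in $W_j$ is counted in $\Phi(s)$, and it has $s-\ell_k\ge(\mu-1)\mu^{j+1}$. Hence $\Phi\ge c\sqrt{L_i}$ on this interval.

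By Lemma C.4 (S2), either $R_3$ exceeds $c\varepsilon\sqrt{L_i}-1$ somewhere on the interval, or it grows at rate at least $c$ throughout. Thus
$$R_3(\mu^{j+3})\ge\min\{c\varepsilon\sqrt{L_i}-1,\ cL_i\}.$$
At $L_{i+3}$ we have $Z>0$, that is, $R_2>R_3/2$. By (8), $L_i$ is exponentially large in $\varepsilon^{-1/2}$. So for small $\varepsilon$ we obtain $A_{i+3}\ge L_i^{1/3}$. Using (8) again gives
$$A_{i+3}\ge2A_i,\qquad L_{i+3}\ge\exp(L_i^{1/4}),\qquad L_{i+6}\ge e^{L_i}, \tag{9}$$
whenever the indices are at most $N$.

*Step II. A heavy window contains few departures.* Suppose that $\nu$ walkers depart in the $i$-th heavy window, and that the $q$-th of them departs at $\ell$. From then until the last of these departures, $\Phi(s)\ge q(s-\ell)/m$.

By Lemma C.4 (S1), $R_2$ increases by at most $Cme^{-\alpha A_i}/(\varepsilon q)$ during this period. The increase of $Z$ is at most twice that of $R_2$. By (7), the values $d_k$ of the last $\nu-q+1$ of these walkers therefore lie in an interval of length
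$$Cm\,e^{-\alpha A_i}/q .$$
Take $q=\lceil\nu/2\rceil$ and apply Lemma A.1 (S2). This gives $\nu/2\le Cm^2e^{-\alpha A_i}/\nu+m^{2/3}$, so
$$\nu\le Cm\,e^{-\alpha A_i/2}+2m^{2/3}. \tag{10}$$
Taking $q=1$ and applying Lemma A.1 (S3) shows that, for large $m$,
$$\nu=1\quad\text{whenever }A_i\ge(\log m)^2. \tag{11}$$

*Step III. Counting.* By (9), only $O(\log m)$ heavy windows have $A_i<(\log m)^2$. By (8)–(10), the number of walkers departing in them is at most
$$Cm\sum_{l\ge0}\exp\big(-\alpha2^{l-1}\varepsilon^{-1/2}\big)+O(m^{2/3}\log m)\le\alpha_1m/4 .$$
At least $\alpha_1m$ walkers depart in total. So at least $\alpha_1m/2$ depart in the remaining heavy windows, one per window by (11). Hence $N\ge\alpha_1m/2$.

Take every sixth heavy window, and let $t_j$ be the corresponding times $e^{L_i}$. By (9), $t_{j+1}\ge e^{t_j}$. There are at least $\alpha_1m/12$ such times, which suffices with $c_0=\alpha_1/20$. The final assertion of (S3) is Lemma C.3 (S1). ∎

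## Appendix D. Proofs of Optimization Dynamics in Phase III

*Proof of Theorem 4.4.* (S1) By Theorem 4.3, $T\ge\operatorname{tow}(c_0m)$. At time $T$ we have $r_8=1$ and $S\le C/T$. Since $|f_i'|\le81$, on $[T,T+\tau]$ we still have $r_8\ge1/2$ and $S\le C/T$. On this interval, a positive neuron with $z_8>0$ satisfies
$$z_8'\ge h^{10}/2-S\ge h^{10}/4 .$$
By the definition of $T$, some positive neuron has $z_8>0$ at times arbitrarily close to $T$. It therefore has $z_8>0$ throughout $(T,T+\tau]$, and its speed there is at least $c$. All nine points are classified correctly on this interval, and (2) gives
$$Q(T+\tau)\le1+C/T-c/m<1 .$$
Since $Q$ is nonincreasing, $f_1,\dots,f_8$ remain positive forever.

At each later time, some $r_i$ with $i\le8$ is at least $Q/8$, and some positive neuron is active on $x_i$. This neuron has $\langle w,u'\rangle\ge h^6Q/8$. By (2), $Q'\le-cQ^2/m$, and so
$$Q(t)\le\frac{Cm}{t-T-\tau}. \tag{12}$$
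Together with Lemma A.4, this proves (S1).

(S2) For $t\ge t_0$, positive neurons have $-\kappa\le u^{(8)}\le0$, and negative neurons have $-\kappa\le z_8\le0$. Since $\sigma$ is $1$-Lipschitz,
$$|f_*-f_8-f_9/2|\le\kappa .$$
On the plateau $f_8=0$. Afterwards, (12) gives $\liminf_{t\to\infty}f_8/\log t\ge1$. Lemma A.4 now yields both claims. ∎

*Proof of Theorem 4.1.* Parts (S1) and (S2) follow from Theorems 4.3 (S1) and 4.4 (S1). Theorem 4.3 (S2) and (S3) give
$$\operatorname{tow}(c_0m)\le T\le\operatorname{tow}(m/2+C_\varepsilon).$$
Returning to the original unit multiplies $T$ by the constant $9/(\lambda\kappa_2)^2\ge1$. For large $m$, the result is still at most $\operatorname{tow}(m)$. ∎
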